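# The Price of Ill-Conditioning in Derivative-Free Optimization: Tight Query Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies and other derivative-free methods cope with ill-conditioning by learning the curvature of the objective. In $d$ dimensions, a full curvature model has order $d^2$ parameters, and a model of $k$ stiff directions has order $kd$. We determine how many queries the optimization itself requires. For convex quadratics whose $m$th largest Hessian eigenvalue lies in $[1,\kappa_m]$, the answer is
$$\max_{1\le m\le d}\ m\min\{m,\sqrt{\kappa_m}\}$$
up to logarithmic factors. The upper bound needs only comparisons of function values. The lower bound holds for adaptive randomized algorithms that observe exact values. Consequently, as many as $\sqrt d$ arbitrarily stiff directions can be handled with $\widetilde O(d)$ evaluations, whereas earlier bounds give $d^{3/2}$. On the other hand, polynomially conditioned quadratics can require $(1/2-o(1))d^2$ evaluations. We also extend the upper bound to non-quadratic strongly convex objectives.

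## 1 Introduction

Many learning problems expose their objective only through its values, or through preferences between candidate solutions. Examples include policy search, hyperparameter tuning and learning from human feedback. Rank-based methods such as CMA-ES (Hansen and Ostermeier, 2001) and natural evolution strategies (Wierstra et al., 2014) are standard tools for these problems.

A central difficulty for such methods is ill-conditioning. Isotropic random search must take steps small enough for the stiffest direction, and then moves slowly in all the others. Learning the curvature removes this difficulty, but a full model has quadratically many parameters. Large-scale variants therefore fit a low-rank model (Akimoto and Hansen, 2016), which still has about $d$ parameters for each direction it represents.

Counting parameters does not tell us how many queries are necessary, since the minimizer consists of only $d$ numbers. Is a quadratic number of queries ever unavoidable on a quadratic objective? If only $k$ directions are stiff, must we pay $d$ queries for each? We show that the answers are yes and no, respectively, and that both follow from one formula.

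### 1.1 Main ideas

Let $d\ge3$ and consider
$$q(x)=\tfrac12x^\top Hx-b^\top x,\qquad x\in\mathbb R^d,$$
with unknown $H$ and $b$, minimizer $x^*$ and minimum $q^*$. A *profile* is a sequence $\boldsymbol\kappa=(\kappa_1\ge\dots\ge\kappa_d\ge2)$, with infinite entries allowed. The class $\mathcal E(\boldsymbol\kappa)$ contains the quadratics whose eigenvalues, in decreasing order, satisfy $1\le\lambda_m(H)\le\kappa_m$.

An algorithm *reaches accuracy* $\epsilon\le1/2$ if, on every member of the class, its output satisfies
$$q(\hat x)-q^*\le\epsilon\,(q(0)-q^*)$$
with probability at least $2/3$. An *evaluation* returns the real number $q(x)$. A *comparison* reveals whether $q(x)\le q(x')$. Comparison algorithms apply unchanged to strictly increasing transformations of $q$, which are the ellipsoidal objectives of the evolution strategy literature. Define
$$Q=Q(\boldsymbol\kappa)=\max_{1\le m\le d}\ m\min\{m,\sqrt{\kappa_m}\}\ \in[d,d^2].\tag{1}$$

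**Informal version of Theorem 1.** Up to logarithmic factors, $Q$ evaluations or comparisons suffice. Equivalently, the cost is
$$\min_{0\le k\le d}\Big\{\underbrace{k^2}_{\text{Learning the model}}+\underbrace{\textstyle\sum_{m>k}\sqrt{\kappa_m}}_{\text{Searching}}\Big\}.\tag{2}$$

The first term in (2) does not depend on $d$, because the algorithm never identifies the stiff directions. It fixes a random subspace of dimension $4k$ and measures the Hessian only there. Any displacement along the stiff directions can be cancelled by a move inside this subspace, so minimizing over the subspace leaves a function without large eigenvalues. Each such minimization costs $O(k)$ evaluations. A momentum rule of fractional order then keeps both the number of minimizations and the number of random search directions small.

**Informal version of Theorem 2.** Every algorithm needs $\Omega(Q/\log^2d)$ evaluations to halve the initial error. At condition number $O(d^2)$ and inverse polynomial accuracy, it needs at least $\binom d2-1$.

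Each evaluation is a linear measurement of $H$. If a few measurements are missing, a whole chord of the positive semidefinite cone is consistent with the answers and with the final residual. The chord ends at a singular matrix. If the residual is small, the null vector of that matrix is almost orthogonal to $b$, and we show that this is rare.

The following table gives three instances of (1), omitting logarithmic factors.

| Profile | Best earlier upper bound | Complexity |
|---|---|---|
| $\kappa_m=\kappa\le d^2$ | $d\sqrt\kappa$ | $d\sqrt\kappa$ |
| $k\ge1$ entries infinite, the rest $O(1)$ | $kd$ | $d+k^2$ |
| $\kappa_m=2(d/m)^\beta$, $\beta>2$ | $\min\{d^{\beta/2},\,d^{1+\beta/(\beta+2)}\}$ | $d^{2\beta/(\beta+2)}$ |

**Related work.** Our results connect to work on derivative-free algorithms, query lower bounds and randomized linear algebra.

For evolution strategies, Akimoto (2012) proves that an idealized natural gradient method learns the inverse Hessian. Glasmachers and Krause (2022) obtain a Hessian-independent asymptotic rate for a strategy that estimates curvature. Gissler (2026) transfers linear convergence from quadratic models to smooth objectives. These works analyze particular algorithms, while we ask what any algorithm can achieve.

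Accelerated random search uses $\widetilde O(d\sqrt{\kappa_1})$ evaluations (Nesterov and Spokoiny, 2017). Yue et al. (2023) state the bound $\widetilde O(\sum_m\sqrt{\kappa_m})$ for quadratics, which is the case $k=0$ of (2) and the closest earlier result. Conjugate gradients with finite differences uses $\widetilde O(d\min_k(k+\sqrt{\kappa_{k+1}}))$ evaluations (Axelsson and Lindskog, 1986). General convex functions need at most $\widetilde O(d^2)$ (Protasov, 1996; Lee et al., 2018). Up to logarithms, $Q$ is at most each of these bounds, and it can be polynomially smaller than all of them.

Braverman et al. (2020) use Wishart matrices to show that linear regression needs $\widetilde\Omega(d)$ gradients. Our hard distribution is also Wishart. However, a lower bound on gradients cannot be multiplied by $d$ to obtain one on evaluations, as the second row of the table shows. Rashtchian et al. (2020) study scalar queries to a matrix for other tasks. Kerger (2026) gives a nearly quadratic lower bound for deterministic algorithms on nonsmooth convex functions. To our knowledge, no lower bound with exponent above one in $d$ was known for minimizing quadratics from exact values.

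The curvature that remains after our subspace minimization is a Nyström residual, which we bound using Halko et al. (2011). Nyström preconditioning (Frangella et al., 2023) uses the same residual but measures a $d\times k$ sketch. Eliminating a block of variables is the idea of variable projection (Golub and Pereyra, 1973). Fractional-order momentum is used by Yarotsky (2025) to accelerate stochastic gradient descent under power-law spectra. Dereziński and Sidford (2025) use recursive preconditioning to make the *running time* for $k$ outlying eigenvalues additive when the whole matrix is given. Our reductions use the accelerated proximal point technique (Frostig et al., 2015; Lin et al., 2015).

**This paper.** Section 2 describes the algorithm and Section 3 analyzes its two components. Section 4 gives the upper and lower bounds. Section 5 treats non-quadratic objectives. All proofs are in the supplementary materials.

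## 2 Random Search with a Low-Rank Curvature Model

On a quadratic, finite differences are exact:
$$u^\top\nabla q(x)=\tfrac12\big(q(x+u)-q(x-u)\big),\qquad u^\top Hv=q(u+v)-q(u)-q(v).\tag{3}$$
We describe the algorithm with evaluations, and later simulate these with comparisons.

**Removing the stiff directions.** Fix a subspace $V$, called the *anchor*, with orthonormal basis $W$. Measuring $H_V=W^\top HW$ costs $O((\dim V)^2)$ evaluations. Afterwards, the minimizer of $q$ over $y+V$,
$$p(y)=y-WH_V^{-1}W^\top\nabla q(y),$$
costs $2\dim V$ evaluations for any $y$.

For a positive semidefinite matrix $X$, define the Schur complement $X/V$ by
$$u^\top(X/V)u=\min_{v\in V}\,(u+v)^\top X(u+v).$$
The reduced objective $F(y)=q(p(y))$ on $V^\perp$ is a quadratic with minimum $q^*$, Hessian $S=H/V$, and gradient $\nabla F(y)=\nabla q(p(y))$. The definition gives $S\preceq H$. It also gives $S\succeq I$ on $V^\perp$, since $\|u+v\|\ge\|u\|$ there.

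**Searching the remaining directions.** Once $p(y)$ is known, each directional derivative of $F$ at $y$ costs two evaluations. We share the cost of computing $p(y)$ across a batch of directions. Past gradient estimates are combined with the weights $w_j$ defined by
$$\sum_{j\ge0}w_jz^j=(1-z)^{-\alpha}.$$
The choice $\alpha=1$ gives gradient descent, and $\alpha=2$ gives undamped momentum. We take $\alpha$ slightly below $2$.

> **Algorithm 1: Anchored random search**
>
> **Input:** $Q$, $\epsilon$.
>
> 1. Set $k=\lceil\sqrt Q\rceil$. Draw a uniformly random subspace $V$ of dimension $\min\{4k,d\}$ and measure $H_V$. If $V=\mathbb R^d$, return $p(0)$.
> 2. Set $L=3600Q$, $M=121Q\log d$, and
> $$\gamma=\frac1{\log L},\qquad\alpha=2-\gamma,\qquad B=\Big\lceil\frac{32M}{\gamma\sqrt L}\Big\rceil,\qquad T=\Big\lceil\frac{1056\sqrt L}{\gamma}\Big\rceil.\tag{4}$$
> 3. Starting from $y_0=0$, run $R=\lceil\log_4(10L/\epsilon)\rceil$ epochs. In each epoch, for $t=0,\dots,T-1$, draw fresh standard Gaussian vectors $u_1,\dots,u_B$ in $V^\perp$ and set
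> $$g_t=\frac1B\sum_{i=1}^Bu_iu_i^\top\nabla F(y_t),\qquad y_{t+1}=y_0-\frac1{8L}\sum_{j=0}^tw_{t-j}g_j.\tag{5}$$
> At the end of the epoch, replace $y_0$ by $\frac1T\sum_{t<T}y_t$.
>
> **Return:** $p(y_0)$.

## 3 Convergence Analysis for Quadratic Objectives

We first bound the curvature that survives a random anchor.

**Proposition 1 (Curvature after anchoring).** *Let $X\succeq0$ act on $\mathbb R^n$, and let $V$ be a uniformly random subspace of dimension $4k\le n$, with $k\ge1$. Then*
$$\mathbb E\,\|X/V\|^{1/2}\le6\Big(\frac1k\sum_{m>k}\lambda_m(X)\Big)^{1/2}.$$

The proof is in Appendix A.1. The top $k$ eigenvalues do not appear on the right, so they may be arbitrarily large.

We next show that one epoch halves the gradient. We allow errors in the gradient estimates, which arise when only comparisons are available.

**Proposition 2 (Convergence of one epoch).** *Let $F$ be a quadratic whose Hessian satisfies $I\preceq S\preceq LI$ and $\operatorname{tr}S^{1/2}\le M$, where $L\ge e^2$. Run (5) from a fixed $y_0$ with the parameters (4). Suppose each $g_t$ is perturbed by an error $e_t$ with $\|e_t\|\le\zeta$, which may depend on the past and current directions. Then*
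$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla F(y_t)\|^2\Big)^{1/2}\le\frac12\|\nabla F(y_0)\|+\frac{8\zeta}\gamma.$$

The proof is in Appendix A.2. Along an eigenvector of $S$ with eigenvalue $s$, the iteration is a linear filter that multiplies the noise energy by $O(\gamma^{-1}\sqrt{s/L})$. Summing over the eigenvalues determines the batch size. An epoch thus uses $\widetilde O(M+\sqrt L)$ directional derivatives at only $\widetilde O(\sqrt L)$ points. The second count matters because each new point requires a minimization over the anchor.

## 4 The Query Complexity of Ill-Conditioned Search

### 4.1 Upper bound for evaluations and comparisons

**Theorem 1.** *Let $\boldsymbol\kappa$ be any profile and let $0<\epsilon\le1/2$.*

*(a) Algorithm 1 reaches accuracy $\epsilon$ on $\mathcal E(\boldsymbol\kappa)$ with $O\big(Q\log^3(d)\log(d/\epsilon)\big)$ evaluations.*

*(b) Suppose we also know $K\ge2$ such that $\|H\|\le K$ and $K^{-1}\le\|x^*\|\le K$. Then comparisons suffice, and their number exceeds the bound in (a) by a factor $O(\log^2(dK/\epsilon))$.*

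The proof is in Appendix A. Part (a) combines the two propositions. For part (b), the restriction of $q$ to one coordinate axis serves as a ruler, against which other values are read off by bisection.

**Practical implications for the choice of rank.** The algorithm takes $k=\lceil\sqrt Q\rceil$. Every $m>k$ has $m^2>Q$, so (1) gives
$$\kappa_m\le Q^2/m^2\qquad(m>k).\tag{6}$$
Hence (2) is $O(Q\log d)$. Conversely, fix any $k$. The terms of (1) with $m\le2k$ are at most $4k^2$, and those with $m>2k$ are at most $2\sum_{i>k}\sqrt{\kappa_i}$. So (2) is at least $Q/4$.

The resulting rule is that the rank of the model should be about the square root of the query budget. With a nearly linear budget, the algorithm absorbs $\sqrt d$ stiff directions. Describing those directions would take order $d^{3/2}$ parameters, far more than the number of evaluations it makes.

### 4.2 Lower bound for all algorithms

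We allow arbitrary measurable, adaptive, randomized algorithms, with no limit on computation or precision. The main step concerns general linear measurements $Z\mapsto\operatorname{tr}(CZ)$ of a matrix.

**Proposition 3 (Linear systems need almost all measurements).** *Let $m\ge3$, let $b\in\mathbb R^m$ be a fixed unit vector, and let $Z$ be uniform on*
$$\mathcal K=\{Z\in\mathbb R^{m\times m}:Z=Z^\top\succeq0,\ \operatorname{tr}Z=1\}.$$
*If $x$ is computed from at most $\binom m2-2$ adaptive linear measurements of $Z$, then for every $\delta>0$,*
$$\mathbb P(\|Zx-b\|\le\delta)\le m^{7/2}\delta.$$

A typical such $Z$ has condition number of order $m^2$. This leads to the following theorem.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for every profile.*

*(a) Reaching accuracy $1/2$ on $\mathcal E(\boldsymbol\kappa)$ requires at least $cQ/\log^2d$ evaluations, even under the promise $\|H\|\le d^2$.*

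*(b) If $3\le m\le d$, $\kappa_m\ge Cm^2$ and $\epsilon\le cm^{-9}$, then reaching accuracy $\epsilon$ requires at least $\binom m2-1$ evaluations.*

The proofs are in Appendix B. For part (a), an accelerated proximal method solves the system of Proposition 3 through $\widetilde O(m/\sqrt\kappa)$ problems of condition number $\kappa$. Problems of that kind must therefore cost $\widetilde\Omega(m\sqrt\kappa)$ evaluations.

A comparison can be answered with two evaluations, so Theorem 2 also applies to rank-based methods. The promise in Theorem 1(b) does not change this when $K\ge d^2$. Indeed, $2d$ evaluations reveal $b$, and rescaling to $\|b\|=1$ enforces the promise. This overhead is harmless: $\Omega(d)$ evaluations are already needed when $H=I$ and $b$ is a random unit vector, because each one is a single linear measurement of $b$.

**Practical implications for covariance adaptation.** A quadratic can be reconstructed completely from $d(d+3)/2$ evaluations. Theorem 2(b) with $m=d$ shows that minimizing it can be cheaper by only $O(d)$ evaluations. No redesign of a covariance update can therefore avoid quadratic cost on all polynomially conditioned ellipsoids. For flat profiles with $\kappa\le d^2$, Theorem 2(a) shows that accelerated random search is optimal up to logarithms.

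## 5 Extensions to Non-Quadratic Objectives

Now let $f$ be twice continuously differentiable, with minimizer $x^*$. We make two assumptions.

- There is an unknown matrix $\bar H$ with $I\preceq\nabla^2f(x)\preceq\bar H$ for all $x$, and $\lambda_m(\bar H)\le\kappa_m<\infty$ for all $m$.
- The minimizer satisfies $\|x^*\|\le1$.

The Hessian on the anchor now varies, so it cannot be measured once and reused. The filter analysis also no longer applies. We instead use a nested sequence of random anchors.

**Theorem 3.** *Fix integers $J\ge1$ and $1\le k<d/4$, and let $0<\epsilon\le1/2$. There is an algorithm that, with probability at least $2/3$, finds $\hat x$ with $\|\hat x-x^*\|\le\epsilon$ using at most*
$$C_J\Bigg(\underbrace{k^{3/2}\Big(\sum_{m>k}\kappa_m\Big)^{1/2}}_{\text{Stiff directions}}+\underbrace{d^{1/J}\max_{m>k}m\sqrt{\kappa_m}}_{\text{Searching}}\Bigg)\log^{J+1}\frac{d\kappa_1}\epsilon$$
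*evaluations. The constant $C_J$ depends only on $J$.*

The proof is in Appendix C. Each level minimizes over its own anchor by an accelerated method, whose gradients require a regularized minimization at the level below. The product of the iteration counts telescopes.

Suppose $\kappa_m=\kappa\le d^2$ for $m>k$. The bound is then $\widetilde O\big(\sqrt\kappa\,(d^{1+1/J}+k^{3/2}\sqrt d)\big)$. For $k\le d^{1/3}$ and $\epsilon\le d^{-3}$, this matches the lower bound up to logarithms and an arbitrarily small power of $d$. Taking $k=1$ instead extends the bound $\sum_m\sqrt{\kappa_m}$ beyond quadratics, with the same loss.

## 6 Discussion

We have characterized, up to logarithmic factors, how the spectrum of a convex quadratic determines the cost of minimizing it from values or comparisons. A few stiff directions cost much less to neutralize than to identify. When all directions are badly conditioned, minimization costs as much as reconstruction.

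The logarithmic factors in Theorems 1 and 2 do not match, and we have not optimized constants or tested the algorithm numerically. For non-quadratic objectives, Theorem 3 uses function values, and we do not know whether its first term can be reduced to $k^2$.

# Supplementary Materials

## A Proofs for the Upper Bound

**Proof of Theorem 1(a).** If $4k\ge d$, the algorithm returns $x^*$ after $O(d^2)=O(Q)$ evaluations. Assume $4k<d$.

By (6),
$$\frac1k\sum_{m>k}\lambda_m(H)\le\frac{Q^2}{k^2}\le Q.$$
Proposition 1 and Markov's inequality give $\|S\|\le L$ with probability at least $0.9$. Condition on such an anchor. Since $S\preceq H$ and $k\le2\sqrt Q$,
$$\operatorname{tr}S^{1/2}\le k\sqrt L+\sum_{m>k}\frac Qm\le120Q+Q\log d\le M.$$

The gradient of $F$ is affine, so its squared norm at the average iterate is at most the average of its squared norms. Apply Proposition 2 to successive epochs, using Minkowski's inequality. The final point $y$ satisfies
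$$\big(\mathbb E\|\nabla F(y)\|^2\big)^{1/2}\le2^{-R}\|\nabla F(0)\|+16\zeta/\gamma,\tag{7}$$
where for now $\zeta=0$.

Put $\Delta=q(0)-q^*$. We have $\|\nabla F(0)\|^2\le2L\Delta$ and $F(y)-q^*\le\frac12\|\nabla F(y)\|^2$. Therefore
$$\mathbb E[q(p(y))-q^*]\le4^{-R}L\Delta\le\epsilon\Delta/10.$$
By Markov's inequality, the overall success probability is at least $0.81$.

The number of evaluations is $O(k^2)+RT(8k+2B)$. Here $T=O(\sqrt Q\log d)$, $B=O(\sqrt Q\log^2d)$ and $R=O(\log(d/\epsilon))$, which gives the bound. ∎

Part (b) uses the following lemma, proved in Appendix A.3.

**Lemma 1.** *Suppose $I\preceq H\preceq KI$ and $\|x^*\|\le K$. For any $x$ and $0<\chi<1$, the value $q(x)/H_{11}$ can be computed to within $\chi$ using $O(\log(K(2+\|x\|)/\chi))$ comparisons.*

**Proof of Theorem 1(b).** For each $a\in\{1,2,4,\dots,2^{\lceil\log_2K\rceil}\}$, run Algorithm 1 on $aq/H_{11}$, with inputs $Q(2\boldsymbol\kappa)\le2Q$ and $\epsilon/16$. Obtain each value to within $\chi$ from Lemma 1. Abort the run if an iterate or a Gaussian direction has norm above $\Gamma$. Finally, select the best output by comparisons. We choose $\Gamma$ and $\chi$ below.

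For some $a$ we have $a/H_{11}\in[1,2]$, so the scaled objective belongs to $\mathcal E(2\boldsymbol\kappa)$. It suffices to analyze this run, and we now write $q$ for the scaled objective. Its initial gap satisfies $\Delta\ge1/(2K^2)$. Define $\zeta$ by
$$16\zeta/\gamma=\sqrt{\epsilon/(160K^2)}.$$

By (3), the measured anchor matrix has operator norm error at most $3d\chi$. If this is at most $1/2$, then $H_V\succeq I$ shows that its inverse has error at most $6d\chi$. Before an abort, each computed $p(y_t)$ and each $g_t$ therefore has error at most $\chi$ times a fixed polynomial in $d,K,\Gamma$. All evaluated points have polynomially bounded norm. We can thus choose $\chi^{-1}$ polynomial in $d,K,\Gamma,1/\epsilon$ so that every gradient error is at most $\zeta$ and the final $p(y)$ has error at most $\sqrt{\epsilon/(8K^3)}$.

Consider the process that switches to exact gradient estimates instead of aborting. Its errors never exceed $\zeta$. On the good event for the anchor, Proposition 2 bounds every $\mathbb E\|\nabla F(y_t)\|^2$ by a polynomial in $d$ and $K$, independently of $\Gamma$. Strong convexity gives $\|y_t\|\le K+\|\nabla F(y_t)\|$. By Markov's inequality and a union bound, some $\Gamma$ polynomial in $d,K,1/\epsilon$ makes the probability of an abort at most $0.01$.

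Each term on the right of (7) is at most $\sqrt{\epsilon\Delta/80}$. Hence $F(y)-q^*\le\epsilon\Delta/4$ with probability at least $0.9$. The function $\sqrt{q-q^*}$ is $\sqrt K$-Lipschitz, so the final error in $p(y)$ raises the gap to at most $\epsilon\Delta$. The total failure probability is at most $0.21$.

There are $O(\log K)$ runs, and each value costs $O(\log(dK/\epsilon))$ comparisons. ∎

### A.1 Proof for the anchor

**Proof of Proposition 1.** We use Theorem 10.6 of Halko et al. (2011). Let $Y$ be an $n\times n$ matrix with singular values $\sigma_i$, and let $G$ be an $n\times(r+s)$ standard Gaussian matrix, where $r,s\ge2$ and $r+s\le n$. If $\Pi$ is the orthogonal projector onto the range of $YG$, then
$$\mathbb E\|(I-\Pi)Y\|\le\Big(1+\sqrt{\tfrac r{s-1}}\Big)\sigma_{r+1}+\frac{e\sqrt{r+s}}s\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.$$

Take $Y=X^{1/2}$, $r=s=2k$ and $V=\operatorname{range}(G)$. Since $\min_{v\in V}\|Y(u+v)\|=\|(I-\Pi)Yu\|$, the left side equals $\mathbb E\|X/V\|^{1/2}$. With $\tau=\sum_{m>k}\lambda_m(X)$, we have $\sigma_{2k+1}^2\le\tau/k$. The right side is at most $(1+\sqrt2+e)\sqrt{\tau/k}\le6\sqrt{\tau/k}$. ∎

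### A.2 Proof for fractional momentum

We need the following estimates, proved in Appendix A.3. Powers of $1-z$ use the principal branch.

**Lemma 2.** *Let $0<\gamma\le1/2$, $\alpha=2-\gamma$ and $0<a\le1/8$. The functions*
$$\phi(z)=\frac{(1-z)^{\alpha-1}}{(1-z)^\alpha+az},\qquad\psi(z)=\frac{az}{(1-z)^\alpha+az}$$
*are analytic in the unit disc and continuous on its closure. They and their Taylor coefficients satisfy*
$$\sum_t\phi_t^2\le\frac{11}\gamma a^{-1/\alpha},\qquad\sum_t\psi_t^2\le\frac{11}\gamma a^{1/\alpha},\qquad\sup_{|z|=1}|\psi(z)|\le\frac4\gamma.$$

**Proof of Proposition 2.** Work in an eigenbasis of $S$, with eigenvalues $s_i$, and set $a_i=s_i/(8L)$. Write $r_t=\nabla F(y_t)$, and write the perturbed estimate as $r_t+\xi_t+e_t$. The sampling errors $\xi_t$ are martingale differences. The Gaussian fourth moment formula gives
$$\mathbb E[\xi_{t,i}^2\mid\text{past}]=\frac{\|r_t\|^2+r_{t,i}^2}B\le\frac{2\|r_t\|^2}B.\tag{8}$$

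Since $r_t=r_0+S(y_t-y_0)$, the update (5) is the following identity between formal generating series:
$$r_i(z)=\frac{r_{0,i}}{1-z}-a_iz(1-z)^{-\alpha}\big(r_i(z)+\xi_i(z)+e_i(z)\big).$$
Let $\phi_i,\psi_i$ be the functions of Lemma 2 for $a=a_i$. Solving for $r_i(z)$ gives
$$r_{t,i}=\phi_{i,t}\,r_{0,i}-\sum_{j<t}\psi_{i,t-j}\,\xi_{j,i}-\sum_{j<t}\psi_{i,t-j}\,e_{j,i}.\tag{9}$$

We have $a_i^{1/\alpha}\le a_i^{1/2}$. Also $1/\alpha\le1/2+\gamma/3$ and $L^\gamma=e$, so $a_i^{-1/\alpha}\le(8L)^{1/2+\gamma/3}\le6\sqrt L$. Lemma 2 therefore gives
$$\max_i\sum_t\phi_{i,t}^2\le\frac{66\sqrt L}\gamma\le\frac T{16},\qquad\sum_{i,t}\psi_{i,t}^2\le\frac{4M}{\gamma\sqrt L}\le\frac B8.$$

Measure a random sequence $(v_t)_{t<T}$ in the norm $(\sum_{t<T}\mathbb E\|v_t\|^2)^{1/2}$. Let $N<\infty$ be the norm of $(r_t)$. We bound the three terms of (9).

- The first has norm at most $\sqrt T\|r_0\|/4$.
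- By orthogonality of martingale differences and (8), the second has squared norm at most $(2/B)N^2\sum_{i,t}\psi_{i,t}^2\le N^2/4$.
- Convolution with $\psi_i$ has $\ell_2$ operator norm at most $4/\gamma$, so the third has norm at most $4\sqrt T\zeta/\gamma$.

Thus $N\le\sqrt T\|r_0\|/4+N/2+4\sqrt T\zeta/\gamma$. Rearranging proves the claim. ∎

### A.3 Supporting proofs

**Proof of Lemma 2.** Put $P(z)=(1-z)^\alpha+az$ and $\rho=|1-z|$. We first show that
$$|P(z)|\ge\tfrac\gamma4\max\{\rho^\alpha,a\}\qquad(|z|\le1).\tag{10}$$
If $\rho^\alpha\ge2a$, this follows from the triangle inequality. Otherwise $\rho\le1/2$, so $|z|\ge1/2$ and $\operatorname{Re}z>0$. For real $z$, both terms of $P$ are nonnegative and (10) holds. By conjugation, it remains to consider $\operatorname{Im}z>0$.

Let $\vartheta=\arg z\le\pi/2$ and $\varphi=-\arg(1-z)$. These are the angles at $0$ and $1$ of the triangle with vertices $0,1,z$. Because $|z|\le1$, the angle at $z$ is at least $\varphi$. Hence $\vartheta+2\varphi\le\pi$. The arguments of the two terms of $P$ differ by
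$$\vartheta+\alpha\varphi=\tfrac\alpha2(\vartheta+2\varphi)+\tfrac\gamma2\vartheta\le\pi-\tfrac{\gamma\pi}4.$$
It follows that $|P(z)|\ge\sin(\gamma\pi/4)\max\{\rho^\alpha,a/2\}$, which implies (10). In particular, $P$ has no zero in the closed disc, so $\phi$ and $\psi$ have the stated regularity.

Now let $|z|=1$, $\rho_0=a^{1/\alpha}\le8^{-1/2}$ and $\bar\rho=\max\{\rho,\rho_0\}$. The triangle inequality gives
$$|P(z)|\ge|\rho^\alpha-\rho_0^\alpha|\ge\bar\rho^{\,\alpha-1}|\rho-\rho_0|.$$
Combining this with (10),
$$|\phi(z)|\le G,\qquad|\psi(z)|\le\rho_0G,\qquad\text{where }G=\frac1{\max\{|\rho-\rho_0|,\ \gamma\rho_0/4\}}.$$
This proves the bound on $\sup|\psi|$.

For $z=e^{i\omega}$ with $\omega\in[0,\pi]$, the function $\rho=2\sin(\omega/2)$ is concave and increasing. Let $\omega_0$ be the point where it equals $\rho_0$. Every chord slope through $\omega_0$ is at least $(2-\rho_0)/\pi\ge1/2$. Therefore
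$$\frac1\pi\int_0^\pi G^2\,d\omega\le\frac1\pi\int_{\mathbb R}\frac{du}{\max\{|u|/2,\ \gamma\rho_0/4\}^2}=\frac{32}{\pi\gamma\rho_0}\le\frac{11}{\gamma\rho_0}.$$
Parseval's identity gives the two remaining bounds. ∎

**Proof of Lemma 1.** Let $\mathbf e$ be the first coordinate vector. Then
$$q(t\mathbf e)/H_{11}=t^2/2-\beta t,\qquad\beta=b_1/H_{11},\qquad|\beta|\le K^2.$$
Comparing $q((t+1)\mathbf e)$ with $q((t-1)\mathbf e)$ reveals whether $t\le\beta$, so bisection finds $\beta$. The function $t\mapsto q(t\mathbf e)$ increases on $[K^2,\infty)$, and $q(K^2\mathbf e)-q^*\le2K^5$.

Given $x$, set $\rho=\|x\|+3K^3$ and $x_\pm=x\pm\rho\mathbf e$. Then $\|x_\pm-x^*\|\ge2K^3$, so $q(x_\pm)-q^*\ge2K^6$. There are therefore unique $t_\pm\ge K^2$ with $q(t_\pm\mathbf e)=q(x_\pm)$. They satisfy $t_\pm\le K+\sqrt K(\|x_\pm\|+K)$, and bisection finds them too. Finally,
$$\frac{q(x)}{H_{11}}=\frac12\sum_\pm\Big(\frac{t_\pm^2}2-\beta t_\pm\Big)-\frac{\rho^2}2.$$
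The three search intervals, and the sensitivity of this expression to $\beta$ and $t_\pm$, are polynomial in $K$ and $\|x\|$. This gives the number of comparisons. ∎

## B Proofs for the Lower Bound

We use two standard tools, here and in Appendix C. The first is a version of Nesterov's method (Nesterov, 2004) with gradient errors. The second describes a Moreau envelope taken along a subspace. Both are proved in Appendix B.2.

**Lemma 3.** *Let $F$ be $\mu$-strongly convex and $\ell$-smooth, with minimizer $x^*$. Suppose we are given a point within $D$ of $x^*$, and let $0<\rho\le D$. A point within $\rho$ of $x^*$ can be found from*
$$\big\lceil2\sqrt{\ell/\mu}\,\log\big(3\sqrt{\ell/\mu}\,D/\rho\big)\big\rceil$$
*gradients, each with error at most $\mu\rho/6$. All gradients are taken within $2\sqrt{\ell/\mu}\,D$ of $x^*$.*

**Lemma 4.** *Let $g$ be defined on a Euclidean space, with $\mu I\preceq\nabla^2g\preceq X$ and $\mu>0$. For a subspace $V$ and $\sigma\ge\mu$, define*
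$$F(x)=\min_{v\in V}\ g(x+v)+\tfrac\sigma2\|v\|^2,$$
*and let $p(x)=x+v$ for the minimizing $v$. Then $F$ has the same minimizer as $g$, and $\nabla F(x)=\nabla g(p(x))$. Moreover, $F$ is $\mu/2$-strongly convex and $\ell$-smooth, with*
$$\ell=2\|(X+\sigma I)/V\|+2\sigma.$$
*If $V$ is the whole space, then $\ell=2\sigma$ and $\nabla F(x)=\sigma(x-p(x))$.*

**Proof of Theorem 2.** Let $Z$ and $b$ be as in Proposition 3. The body $\mathcal K$ has dimension $n=\binom{m+1}2-1\le m^2$. For $0<s<1/m$, its members with $Z\succeq sI$ form the set $sI+(1-ms)\mathcal K$. Hence
$$\mathbb P(\lambda_{\min}(Z)\le s)=1-(1-ms)^n\le m^3s.\tag{11}$$

If $G$ is an $m\times(m+1)$ standard Gaussian matrix, then $GG^\top$ has density proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive semidefinite cone. Thus $Z$ has the law of $GG^\top/\|G\|_F^2$. We have $\mathbb E\|G\|\le\sqrt m+\sqrt{m+1}$, and $\|G\|_F^2$ is chi-squared with $m(m+1)$ degrees of freedom. So $\|Z\|=O(1/m)$ with probability at least $0.99$.

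Put $A=100m^3Z$ and $q_A(x)=\frac12x^\top Ax-b^\top x$. For a universal $C\ge1$, with probability at least $0.98$,
$$I\preceq A\preceq Cm^2I.\tag{12}$$
An evaluation of $q_A$ is a linear measurement of $Z$. Proposition 3, applied to the output multiplied by $100m^3$, gives the following fact.

$(\ast)$ *Finding $x$ with $\|Ax-b\|\le\frac12m^{-7/2}$, with probability greater than $1/2$, takes at least $\binom m2-1$ evaluations of $q_A$.*

We embed an $m$-dimensional quadratic in $\mathbb R^d$ by adding $\frac12\sum_{i>m}x_i^2$. If its eigenvalues lie in $[1,\kappa_m]$, the result belongs to $\mathcal E(\boldsymbol\kappa)$. Dropping the extra coordinates of an output can only reduce its gap. On inputs outside the class, we stop any algorithm at its query budget.

*Part (b).* Under (12), an output of accuracy $\epsilon$ satisfies
$$\|Ax-b\|^2\le2\|A\|\big(q_A(x)-q_A^*\big)\le Cm^2\epsilon.$$
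This happens with probability at least $0.98\cdot\frac23>\frac12$. For $\epsilon\le m^{-9}/(4C)$, the claim follows from $(\ast)$.

*Part (a).* Suppose an algorithm reaches accuracy $1/2$ with $N$ evaluations. We have $N\ge1$, since for $H=I$ no output serves both $b$ and $-b$. Fix $3\le m\le d$ and let $\kappa=\min\{\kappa_m,m^2\}\ge2$. By the embedding, the algorithm applies to all $m$-dimensional quadratics with eigenvalues in $[1,\kappa]$.

We first amplify its accuracy. Recenter the objective at the current point, run the algorithm, and keep the better of the old and new points. One such round costs $O(N)$ evaluations and multiplies the expected gap by at most $\frac23\cdot\frac12+\frac13=\frac23$. By Markov's inequality, $O(N\log m)$ evaluations achieve any fixed inverse polynomial accuracy and failure probability in $m$.

Assume (12), and set $\sigma=2Cm^2/\kappa\ge2$. Apply Lemma 4 to $q_A$ with $V=\mathbb R^m$. The envelope is $\frac12$-strongly convex and $2\sigma$-smooth, and its minimizer has norm at most $1$. By Lemma 3, $O(\sqrt\sigma\log m)$ approximate gradients locate this minimizer to within $m^{-11/2}/(2C)$. That gives the residual required in $(\ast)$.

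A gradient of the envelope at $y$ is obtained by minimizing
$$u\mapsto\frac{q_A(y+u)-q_A(y)}\sigma+\frac12\|u\|^2.$$
This quadratic has eigenvalues in $[1,1+\kappa/2]\subseteq[1,\kappa]$. By Lemma 3, as long as the earlier gradients were accurate, its initial gap is polynomial in $m$ and the required precision is inverse polynomial in $m$. Each gradient therefore costs $O(N\log m)$ evaluations, and we can make all of them accurate with probability at least $0.9$.

The overall success probability exceeds $1/2$, so $(\ast)$ gives $N\sqrt\sigma\log^2m=\Omega(m^2)$. Equivalently,
$$N=\Omega\big(m\min\{m,\sqrt{\kappa_m}\}/\log^2m\big).$$
Maximizing over $m\ge3$ proves the claim, since the terms of (1) with $m\le2$ are at most $4$. All the objectives on which we required success have $\|H\|\le\kappa\le d^2$. ∎

### B.1 Proof for linear measurements

**Proof of Proposition 3.** By conditioning on its random seed, we may take the algorithm to be deterministic. After it outputs $x$, let it make $m$ further measurements to learn $Zx$. With $n=\dim\mathcal K$, the total is at most $\binom m2-2+m=n-1$.

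Replace each measurement matrix by its normalized component orthogonal to the identity and to the earlier measurement matrices. Skip it if this component is zero. Then pad the sequence to exactly $n-1$ orthonormal measurements. The resulting transcript still determines $x$ and $Zx$.

Given the first $j$ answers, $Z$ is uniform on the corresponding $(n-j)$-dimensional section of $\mathcal K$, almost surely. This follows by induction. Conditionally on those answers, the next measurement is a fixed linear functional. By Fubini's theorem, conditioning a uniform distribution on a fixed linear functional gives the uniform distribution on the section.

Given the whole transcript, $Z$ is therefore uniform on a chord with endpoints $Z_0,Z_1$. We can write
$$Z=(1-U)Z_0+UZ_1,$$
where $U$ is uniform on $[0,1]$ and independent of the transcript. The endpoint $Z_0$ lies on the relative boundary of $\mathcal K$, so it is singular. Testing $Z$ against a unit null vector of $Z_0$, and using $\|Z_1\|\le1$, gives $\lambda_{\min}(Z)\le U$.

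For $\rho>0$, let $E_\rho$ be the event that $\|Zx-b\|\le\delta$ and $\|x\|\le\rho$. This event is determined by the transcript. Thus, for $0<s<1/m$,
$$s\,\mathbb P(E_\rho)=\mathbb P(E_\rho,\ U\le s)\le\mathbb P\big(E_\rho,\ \lambda_{\min}(Z)\le s\big).\tag{13}$$

Let $v$ be a unit eigenvector for the smallest eigenvalue of $Z$, with a random sign. On the last event in (13),
$$|v^\top b|\le|v^\top Zx|+\delta\le s\rho+\delta.$$
The unconditional law of $Z$ is invariant under orthogonal conjugation. So $v$ is uniform on the sphere and independent of the eigenvalues. For $m\ge3$, the density of $v^\top b$ is at most $\sqrt{m/(2\pi)}$, whence $\mathbb P(|v^\top b|\le t)\le\sqrt m\,t$. Combining this with (11) and (13),
$$s\,\mathbb P(E_\rho)\le m^3s\cdot\sqrt m\,(s\rho+\delta).$$
Divide by $s$, let $s\to0$, and then let $\rho\to\infty$. ∎

### B.2 Supporting proofs

**Proof of Lemma 3.** Set $\theta=\sqrt{\mu/\ell}$ and start with $x=z$ at the given point. With $g$ the gradient estimate at $y$, iterate
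$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\frac g\ell,\qquad z^+=(1-\theta)z+\theta y-\frac\theta\mu g.$$
Let $\mathcal L=F(x)-F^*+\frac\mu2\|z-x^*\|^2$.

Suppose first that $g=\nabla F(y)$. Smoothness gives $F(x^+)\le F(y)-\|g\|^2/(2\ell)$. Using $\theta(z-y)=y-x$ and convexity of the squared norm,
$$\begin{aligned}\tfrac\mu2\|z^+-x^*\|^2\le{}&(1-\theta)\tfrac\mu2\|z-x^*\|^2+\theta\big[\tfrac\mu2\|y-x^*\|^2+g^\top(x^*-y)\big]\\&+(1-\theta)g^\top(x-y)+\tfrac1{2\ell}\|g\|^2.\end{aligned}$$
The bracket is at most $F^*-F(y)$, and $g^\top(x-y)\le F(x)-F(y)$. Adding the inequalities gives $\mathcal L^+\le(1-\theta)\mathcal L$.

The function $\sqrt{F-F^*}$ is $\sqrt{\ell/2}$-Lipschitz. An error of norm $\zeta$ in $g$ therefore changes $\sqrt{\mathcal L^+}$ by at most $\zeta/\sqrt\ell$. Since $\mathcal L_0\le\ell D^2$,
$$\sqrt{\mathcal L_t}\le e^{-\theta t/2}\sqrt\ell\,D+2\zeta/\sqrt\mu.$$
For $\zeta=\mu\rho/6$, the points $x_t$, $z_t$ and hence $y_t$ lie within $e^{-\theta t/2}\sqrt{2\ell/\mu}\,D+\rho/2$ of $x^*$. Both claims follow. ∎

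**Proof of Lemma 4.** The function $g(x+v)+\frac\sigma2\|v\|^2-\frac\mu4\|x\|^2$ is jointly convex, because $\|x+v\|^2+\|v\|^2\ge\frac12\|x\|^2$. Minimizing over $v$ shows that $F$ is $\mu/2$-strongly convex. Also $F\ge\min g$, with equality at the minimizer of $g$.

Write $p=p(x)=x+v$. Optimality gives $\nabla g(p)+\sigma v\perp V$. For any $u$ and any $w\in V$, using $v+w$ as a candidate at $x+u$ yields
$$F(x+u)\le F(x)+\nabla g(p)^\top u+\tfrac12\big[(u+w)^\top X(u+w)+\sigma\|w\|^2\big].$$
The bracket is at most $2(u+w)^\top(X+\sigma I)(u+w)+2\sigma\|u\|^2$, whose minimum over $w$ is at most $\ell\|u\|^2$. A convex function with this upper bound is $\ell$-smooth with gradient $\nabla g(p)$. If $V$ is the whole space, the Schur complement vanishes and $\nabla g(p)=-\sigma v$. ∎

## C Proof for Non-Quadratic Objectives

**Proof of Theorem 3.** Constants denoted $C_J$ may change from line to line. Put
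$$\tau_m=\sum_{i>m}\kappa_i,\qquad Q_k=\max_{m>k}m\sqrt{\kappa_m},\qquad\Lambda=\log(d\kappa_1/\epsilon).$$
For $m\ge k$ we have $\tau_m\le Q_k^2/m$.

*The levels.* Let $\nu=\lceil d^{1/J}\rceil$ and $k_j=k\nu^j$. Let $h$ be the first index with $4k_h\ge d$, so $1\le h\le J$. Define
$$n_j=4k_j,\quad\sigma_j=\tau_{k_j}/d\quad(j<h),\qquad n_h=d,\quad\sigma_h=1.$$
Then $\kappa_1\ge\sigma_0\ge\dots\ge\sigma_h=1$. Let $V_j$ be the span of the first $n_j$ columns of a uniformly random orthogonal matrix.

A *level-$j$ problem* asks us to minimize, over a translate of $V_j$, a function
$$g(x)=f(x)+\sum_{i=j}^{h-1}\tfrac{\sigma_i}2\|x-c_i\|^2$$
with known centers $c_i$. The original problem is the level-$h$ problem. Let $\bar H_j$ be the compression of $\bar H$ to $V_j$. The Hessian of $g$ on $V_j$ lies between $\sigma_jI$ and $\bar H_j+J\sigma_jI$. In particular, it lies between $I$ and $KI$, where $K=(J+1)\kappa_1$.

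For $j\ge1$, apply Lemma 4 inside $V_j$, with $V=V_{j-1}$ and $\sigma=\sigma_{j-1}$. Computing $p(x)$ is a level-$(j-1)$ problem. The envelope is $\sigma_j/2$-strongly convex. Its smoothness is at most
$$2\|X_j/V_{j-1}\|+2\sigma_{j-1},\qquad X_j=\bar H_j+(J+1)\sigma_{j-1}I.$$

*Conditioning of the levels.* Split $\bar H$ into its top $k_{j-1}$ eigencomponents and a remainder of trace at most $\sigma_{j-1}d$. The compression of the remainder to $V_j$ has expected trace at most $\sigma_{j-1}n_j$. By Weyl's inequality,
$$\mathbb E\sum_{m>k_{j-1}}\lambda_m(X_j)\le(J+2)\sigma_{j-1}n_j.$$
Given $V_j$, the subspace $V_{j-1}$ is uniform inside it. Apply Proposition 1, Jensen's inequality, Markov's inequality and a union bound over $j$. With probability at least $2/3$, every level-$j$ envelope has smoothness at most
$$\ell_j=C_J\,\sigma_{j-1}n_j/n_{j-1}.$$
This event depends only on $\bar H$ and the subspaces, so it covers all centers and translates. The rest of the argument is deterministic.

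*Solving a level $j\ge1$.* Suppose we are given a point within $D$ of the solution and want one within $\rho\le D$. Run Lemma 3 on the envelope. Each query point $x$ lies within $3\sqrt{\ell_j}D$ of the solution. Strong convexity of the inner problem gives
$$\|p(x)-x\|\le\|\nabla g(x)\|\le3K\sqrt{\ell_j}D,$$
where the gradient is taken within $V_j$.

Solve the level-$(j-1)$ problem, starting from $x$, to within $\rho/(24K)$. At the resulting point, compute $\nabla g$ to within $\rho/24$ by forward differences with a small enough step. This takes $n_j+1$ evaluations. The total gradient error is at most $\rho/12\le\sigma_j\rho/12$, as Lemma 3 requires.

At the top level, $D/\rho=1/\epsilon$. Each level multiplies this ratio by at most $72K^2\sqrt{\ell_j}$. All the logarithms in the iteration counts are therefore at most $C_J\Lambda$.

*Solving level $0$.* Use the center-of-gravity method in dimension $4k$, starting from the ball of radius $2D$ around the given point. At the current centroid $c$, compute a gradient estimate $G$ with error at most $\rho/(4K)$, using $4k+1$ evaluations. If $\|G\|\le3\rho/4$, then $c$ is within $\rho$ of the solution $x_g$, and we stop.

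Otherwise $\delta=\|c-x_g\|\ge\rho/(2K)$, so the error is at most $\delta/2$. Hence
$$G^\top(c-x_g)\ge\delta^2/2,\qquad\|G\|\le2K\delta.$$
The halfspace $\{x:G^\top(x-c)\le0\}$ thus contains the ball of radius $\rho/(8K^2)$ around $x_g$. We intersect the current body with this halfspace. A cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The method must stop after $C_Jk\Lambda$ cuts, having used $C_Jk^2\Lambda$ evaluations.

*Counting evaluations.* For $j<h$, the number of level-$j$ problems is at most
$$\prod_{i=j+1}^hC_J\Lambda\sqrt{\frac{\sigma_{i-1}n_i}{\sigma_in_{i-1}}}\ \le\ C_J\Lambda^J\sqrt{\frac{\sigma_jd}{n_j}}\ \le\ C_J\Lambda^J\sqrt{\frac{\tau_{k_j}}{k_j}}.$$
Each is followed by one finite-difference gradient, which costs $n_{j+1}+1\le5\nu k_j$ evaluations. Since $\sqrt{k_j\tau_{k_j}}\le Q_k$, these gradients cost at most $C_J\Lambda^J\nu Q_k$ in total. The level-$0$ problems cost at most $C_J\Lambda^{J+1}k^{3/2}\tau_k^{1/2}$. Adding the two, and using $\nu\le2d^{1/J}$, proves the theorem. ∎
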